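\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{{\rm supp}}

\begin{document}

\title{\bf Adaptive Sieving with Inexact Solves: Counting the Superfluous Rounds for Exclusive Lasso Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive sieving (AS) strategy of Lin, Yuan, Sun and Toh terminates even if its reduced problems are solved inexactly. With exact solves, it stops as soon as the working set contains an optimal support. In this paper, we study how many further rounds inexactness can cause. Consider exclusive lasso models with $n$ features, a strongly convex loss and condition number $\kappa$, and let $\rho\le 1/\sqrt2$ be the ratio of the inner to the outer tolerance. If $\rho\le 2\sqrt\kappa/(\kappa+1)$, there is no further round. For every larger ratio, admissible errors can cause $n/2-O(1)$ further rounds, even for a solution with one nonzero entry. For the original ratio $1/\sqrt2$, the transition occurs at $\kappa=3+2\sqrt2$. We then take as inner solver the warm-started preconditioned proximal point algorithm, with exact steps, and construct least squares models on which it causes $\Omega(\min\{\rho^2\kappa,\kappa^{2/3}\})$ further rounds once $\rho^2\kappa$ is large. A matching upper bound, up to one logarithmic factor, is proved for a constant step size, no preconditioner and $\rho$ bounded away from $1/\sqrt2$. Without strong convexity, three observations suffice to force $n-3$ further rounds for every $\rho>0$.
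\end{abstract}

\medskip
\noindent{\bf Keywords:} Adaptive sieving, inexact solves, lower bounds, proximal point algorithm, exclusive lasso
\\[5pt]
{\bf AMS subject classification:} 90C06, 90C25, 90C60

\section{Introduction}

Given a partition $G_1,\dots,G_l$ of $\{1,\dots,n\}$, weights $w\in\R^n_{++}$ and $\lambda>0$, we consider the exclusive lasso model \cite{kowalski,zhou}
\begin{align}
\min_{x\in\R^n}\ \Big\{F(x):=\Phi(x)+\lambda\Delta(x)\Big\},\qquad \Delta(x):=\sum_{j=1}^l p_j(x)^2,\quad p_j(x):=\sum_{i\in G_j}w_i|x_i|,\label{eq:model}
\end{align}
where $\Phi$ is convex and $\nabla\Phi$ is Lipschitz continuous with modulus $L_\Phi$. We call \eqref{eq:model} a least squares model if $\Phi(x)=\frac12\|Ax-b\|^2$ with $A\in\R^{m\times n}$ and all the weights equal one.

Lin, Yuan, Sun and Toh \cite{lin} introduced the adaptive sieving (AS) strategy for such models. Each round enlarges a working set by features that violate the Karush-Kuhn-Tucker (KKT) condition, and then solves the problem reduced to that set. A main attraction of the strategy is that the reduced problems need only be solved to accuracy $\epsilon/\sqrt2$ when the final accuracy is $\epsilon$. In \cite{lin} they are solved by PPDNA, a preconditioned proximal point algorithm (PPA) whose steps are computed by a dual Newton method. The convergence proof shows that every round adds a feature, which gives at most $n$ rounds, whereas the experiments need two or three. Later versions of the strategy \cite{bai,yuan} cover other losses and regularizers. The guarantee in \cite{yuan} is again finite termination.

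More is known for related methods. When the reduced problems are solved exactly and all violators are added, an argument of Clarkson \cite{clarkson} shows that each round captures an element of an optimal support. The number of rounds is then at most the sparsity of the solution. Johnson and Guestrin \cite{johnson} select working sets so as to guarantee progress in each round, and Massias et al.\ \cite{massias} derive them from safe screening rules. Ndiaye et al.\ \cite{ndiaye} bound the time that safe rules need to identify the active set, and Cheng and Wong \cite{cheng} analyze a working set method for compressed sensing. These results do not tell us whether the bound $n$ for the inexact AS strategy can be improved. To the best of our knowledge, no lower bound on the number of rounds caused by its inner errors is available.

To isolate this effect, we call a round \emph{superfluous} if the working set already contains the support of an optimal solution when the round begins. With exact solves there are no such rounds. We denote by $\rho\in(0,1/\sqrt2]$ the ratio of the inner to the outer tolerance. If $\Phi$ is $\mu$-strongly convex, we define the condition number $\kappa$ of \eqref{eq:model} and a critical ratio by
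\begin{align*}
\Lambda:=2\lambda\max_j\|w_{G_j}\|^2,\qquad L:=L_\Phi+\Lambda,\qquad \kappa:=\frac{L}{\mu},\qquad \rho_*(\kappa):=\frac{2\sqrt\kappa}{\kappa+1}.
\end{align*}
Our main contributions are the following.
\begin{itemize}[noitemsep,topsep=0pt]
\item[1] Without strong convexity, the bound $n$ cannot be replaced by any function of the sparsity, the number of observations and $\rho$. With three observations and three nonzero entries, the warm-started PPA can cause $n-3$ superfluous rounds (Proposition \ref{prop:three}).
\item[2] With strong convexity, we find exactly how inexact the solves may be. No round is superfluous if $\rho\le\rho_*(\kappa)$, and $n/2-O(1)$ rounds can be superfluous otherwise (Theorem \ref{thm:threshold}).
\item[3] We bound the number of superfluous rounds for warm-started solvers when $\rho^2\kappa$ is large. It can be of order $\rho^2\kappa$ for descent solvers and of order $\min\{\rho^2\kappa,\kappa^{2/3}\}$ for the preconditioned PPA with exact steps (Theorem \ref{thm:lower}). For $\rho$ bounded away from $1/\sqrt2$, the first order is optimal. The second is then optimal up to a logarithmic factor for the PPA with a constant step size and no preconditioner (Theorem \ref{thm:upper}).
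\end{itemize}
Since $2/3>1/2$, the AS strategy with the PPA, started on the true support, can evaluate more full gradients than an accelerated gradient method needs without any sieving.

Section \ref{sec:as} recalls the strategy and gives the example with three observations. Section \ref{sec:threshold} establishes the critical ratio. Section \ref{sec:warm} treats warm-started solvers, with one estimate deferred to the appendix. Section \ref{sec:conclusion} concludes the paper.

\vspace{0.2cm}
\noindent\textbf{Notations and preliminaries:} We write $e_i$ for the unit vectors, $\one$ for the vector of ones and $\bar I$ for the complement of an index set $I$. Inequalities, minima and absolute values of vectors are taken entrywise. The set $\partial F(x)$ is a product of intervals. For $i\in G_j$, its $i$-th factor is $\nabla_i\Phi(x)+2\lambda w_ip_j(x)\,\partial|\cdot|(x_i)$. Let $g(x)$ be its element of least norm, and put
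\begin{align*}
\nu_i(x):=\big(|\nabla_i\Phi(x)|-2\lambda w_ip_j(x)\big)^+,\qquad R(x):=x-{\rm Prox}_{\lambda\Delta}(x-\nabla\Phi(x)).
\end{align*}
Then $|g_i(x)|=\nu_i(x)$ whenever $x_i=0$, and $\nu(x^*)=0$ at an optimal solution $x^*$. Nonexpansiveness of the proximal mapping gives $\|R(x)\|\le\|g(x)\|$. By its optimality condition, ${\rm Prox}_{\lambda\|\cdot\|_1^2}$ is soft thresholding at $2\lambda$ times the $\ell_1$ norm of its output.

Define $Z(x):=\big(\nabla\Phi(x)/\sqrt{L_\Phi},\ \sqrt{2\lambda}\,p_1(x),\dots,\sqrt{2\lambda}\,p_l(x)\big)$. For all $x,y$ and $g\in\partial F(x)$,
\begin{align}
F(y)&\ge F(x)+\langle g,y-x\rangle+\tfrac12\|Z(y)-Z(x)\|^2,\label{eq:bregman}\\
\|\nu(y)-\nu(x)\|&\le\sqrt L\,\|Z(y)-Z(x)\|.\label{eq:nu}
\end{align}
For $\Phi$, inequality \eqref{eq:bregman} is \cite[Theorem 2.1.5]{nesterov}. For $\lambda\Delta$, it follows by expanding $p_j(y)^2$ around $p_j(x)$ and using the convexity of $p_j$. Inequality \eqref{eq:nu} follows from the triangle and Cauchy-Schwarz inequalities.

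\section{The adaptive sieving strategy with inexact solves}\label{sec:as}

In this section, we state the algorithms under study and show that no good bound is possible without an assumption on conditioning.

\subsection{The strategy and its inner solvers}

We call $x$ \emph{admissible} for $I$ if $\supp(x)\subseteq I$ and $\|g(x)_I\|\le\delta:=\rho\epsilon$. Equivalently, $x$ minimizes $F-\langle e,\cdot\rangle$ over the vectors supported in $I$, for some error vector $e$ with $\|e\|\le\delta$. For $\rho=1/\sqrt2$, Algorithm \ref{alg:as} is the loop that \cite[Algorithm 1]{lin} executes for one value of $\lambda$. A \emph{round} is one pass through the loop.

\begin{algorithm}[H]\small
\caption{Adaptive sieving for \eqref{eq:model} with tolerance ratio $\rho$}\label{alg:as}
\begin{algorithmic}[1]
\STATE \textbf{Input}: an index set $I^0$, $\epsilon>0$ and $\rho\in(0,1/\sqrt2]$.
\STATE \textbf{Initialization}: take any $x^0$ admissible for $I^0$, and set $t=0$.
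\WHILE{$\|R(x^t)\|>\epsilon$}
\STATE Let $\vartheta_t:=\epsilon/\sqrt{2|\bar I^t|}$, $J^{t+1}:=\{i\in\bar I^t\mid \nu_i(x^t)>\vartheta_t\}$ and $I^{t+1}:=I^t\cup J^{t+1}$.
\STATE Find $x^{t+1}$ admissible for $I^{t+1}$, and set $t\leftarrow t+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Put $v_t:=\|g(x^t)_{J^{t+1}}\|$ and $\gamma:=\frac12-\rho^2$. The features outside $I^{t+1}$ contribute at most $\epsilon^2/2$ to $\|g(x^t)\|^2$. Thus, whenever the loop is entered,
\begin{align}
\|g(x^t)_{I^{t+1}}\|^2>\epsilon^2/2\ge\delta^2,\qquad v_t^2>\gamma\epsilon^2.\label{eq:v}
\end{align}
In particular, $J^{t+1}\ne\emptyset$ and $x^t$ is not admissible for $I^{t+1}$.

We consider two kinds of warm-started solvers. A \emph{descent solver} returns an admissible point with $F(x^{t+1})\le F(x^t)-v_t^2/(2L)$. This decrease is already achieved by a step of length $1/L$ along $-g(x^t)$ in the new coordinates. The \emph{PPA} starts each round from $x_0:=x^t$, computes
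\begin{align}
x_k:=\underset{\supp(x)\subseteq I^{t+1}}{\arg\min}\Big\{F(x)+\frac1{2\sigma_k}\Big(\|x-x_{k-1}\|^2+\tau\|A(x-x_{k-1})\|^2\Big)\Big\},\quad k=1,2,\dots,\label{eq:ppa}
\end{align}
and returns the first admissible iterate. The same sequence $\{\sigma_k\}$ is used in every round. This is the outer iteration of PPDNA with exact steps, for which the experiments in \cite{lin} take $\tau=1/\|A\|^2$. For a general $\Phi$, we only consider $\tau=0$.

\subsection{An example with three observations}

\begin{proposition}\label{prop:three}
Fix $\epsilon$, $\rho$, $\{\sigma_k\}$, $\tau\ge0$ and $n\ge4$. There is a least squares model with $m=3$ and an optimal solution with support $I^0=\{1,2,3\}$ such that, from some admissible $x^0$, Algorithm \ref{alg:as} with the PPA performs $n-3$ rounds.
\end{proposition}
\begin{proof}
Let $\sigma:=\sigma_1$ and choose $\lambda>0$ with $2\lambda\tau<1$. Take the groups $\{1\}$, $\{2\}$, $\{3,\dots,n\}$, the columns $a_1=e_1$, $a_2=2e_2$, $a_3=e_3$, and $b=(1+2\lambda,\,2+\lambda,\,(1+2\lambda)\xi)$, with $\xi>\epsilon$ to be chosen. For $u\in\R^2$, let $x(u):=(1+u_1,1+u_2,\xi,0,\dots,0)$. Then
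\[
b-Ax(u)=(2\lambda-u_1,\ \lambda-2u_2,\ 2\lambda\xi),
\]
$g_i(x(u))=(i^2+2\lambda)u_i$ for $i=1,2$, and $g_3(x(u))=0$. A step \eqref{eq:ppa} in the first three coordinates multiplies $u_i$ by
\[
q_i:=\frac{1+\tau i^2}{1+\tau i^2+\sigma(i^2+2\lambda)},\qquad 0<q_2<q_1<1.
\]
Let $u^t:=\alpha(q_1^t,q_2^t)$ for $0\le t\le n-3$, with $\alpha>0$ so small that $\|g(x(u^0))_{I^0}\|\le\delta$.

These points and the origin lie on the graph of a strictly convex power function. For $t\le n-4$, let $f_t(u)$ be $2\epsilon$ minus a large multiple of the height of $u$ above the tangent at $u^t$. Then $f_t$ is affine, $f_t(u^t)=2\epsilon$, and $f_t$ is negative at the origin and at $u^s$ for $s\ne t$. Since $f_t(u^s)$ decreases in $s$ for $s\ge t$, the function $f_t$ is also negative at $\tilde u^s:=u^s+(\tau/\sigma)(u^s-u^{s-1})$ for $s>t$. Take $\xi$ so large that $f_t\ge-2\lambda\xi$ at all these points, and define the column $a_{t+4}$ by
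\[
\langle a_{t+4},b-Ax(u)\rangle=2\lambda\xi+f_t(u),\quad\forall u\in\R^2.
\]
Now $x(0)$ is optimal, $x^t:=x(u^t)$ is admissible for $I^t=\{1,\dots,t+3\}$, and the only violator outside $I^t$ is $t+4$, with violation $2\epsilon$. In $R(x^t)$ the third group is thresholded at $2\lambda\xi+4\lambda\epsilon/(1+4\lambda)$, so $|R_{t+4}(x^t)|=2\epsilon(1+2\lambda)/(1+4\lambda)>\epsilon$. Finally, for $t<s$ the optimality condition of \eqref{eq:ppa} in the coordinate $t+4$ at $x^s$ reads $|2\lambda\xi+f_t(\tilde u^s)|\le2\lambda\xi$, which holds. Hence the first step from $x^{s-1}$ returns $x^s$.
\end{proof}

\section{A sharp threshold for the inner tolerance}\label{sec:threshold}

From now on, $\Phi$ is $\mu$-strongly convex, $x^*$ is the unique solution of \eqref{eq:model}, and $S:=\supp(x^*)$. We first extend the Kantorovich-Wielandt bound on the angle between $u$ and $Hu$ for a positive definite matrix $H$ \cite[Section 7.4]{horn} to the nonsmooth model \eqref{eq:model}.

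\begin{proposition}\label{prop:angle}
If $E\supseteq\supp(x)\cup S$, then $\|g(x)_E\|\ge\rho_*(\kappa)\|g(x)\|$.
\end{proposition}
\begin{proof}
We may assume that $u:=x-x^*\ne0$. Write $g:=g(x)$ and $\pi_j:=p_j(x)-p_j(x^*)$, and define
\[
y:=\nabla\Phi(x)-\nabla\Phi(x^*)-\mu u,\quad z_i:=2\lambda w_i\pi_j\ \ (i\in G_j),\quad \alpha:=\frac{\langle y,u\rangle}{\|u\|^2},\quad \beta:=\frac{2\lambda\|\pi\|^2}{\|u\|^2}.
\]
Cocoercivity of the gradient of $\Phi-\frac\mu2\|\cdot\|^2$ gives $\|y\|^2\le(L_\Phi-\mu)\alpha\|u\|^2$. Since $u$ is supported in $E$, we have $\|y_E\|\ge\alpha\|u\|$. Similarly, $\|z\|^2\le\Lambda\beta\|u\|^2$. From $|\pi_j|\le p_j(u)$ we get $\beta\|u\|^2\le\langle|z|,|u|\rangle$, and so $\|z_E\|\ge\beta\|u\|$.

For $i\notin E$, we have $|g_i|=\nu_i(x)-\nu_i(x^*)\le|y_i|+|z_i|$. With $c:=\mu+\alpha+\beta$, the Cauchy-Schwarz inequality yields
\[
\frac{\|g_{\bar E}\|}{\|u\|}\le\sqrt{\alpha(L_\Phi-\mu-\alpha)}+\sqrt{\beta(\Lambda-\beta)}\le\sqrt{(c-\mu)(L-c)}\le c\,\frac{L-\mu}{2\sqrt{L\mu}}.
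\]
On the other hand, adding the two inequalities \eqref{eq:bregman} for $\lambda\Delta$ at $x$ and $x^*$ gives $\langle g,u\rangle\ge c\|u\|^2$, so $\|g_E\|\ge c\|u\|$. Therefore $\|g\|^2\le\|g_E\|^2(L+\mu)^2/(4L\mu)$.
\end{proof}

The next proposition turns a matrix into a least squares model. It is used in all the remaining lower bounds.

\begin{proposition}\label{prop:embed}
Let $H\in\R^{n\times n}$ be positive definite with nonpositive off-diagonal entries and spectral condition number less than $\kappa$. Let $x^*:=\xi e_o$ for an index $o$ and $\xi>0$. For all small $\lambda>0$, the least squares model with one group and
\[
A:=(H-2\lambda\one\one^T)^{1/2},\qquad b:=A^{-1}Hx^*
\]
has condition number at most $\kappa$ and solution $x^*$. If $x=x^*+u$ with $u\ge0$, then $g(x)=Hu$. If in addition $2\lambda\xi\ge\|Hu\|_\infty$, then
\[
\|R(x)\|\ge\|\min\{x,Hu\}\|/(1+2\lambda n).
\]
\end{proposition}
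\begin{proof}
We have $\mu\ge\lambda_{\min}(H)-2\lambda n$, $L\le\lambda_{\max}(H)+2\lambda n$ and $\nabla\Phi(x)=Hu-2\lambda\|x\|_1\one$. The $i$-th factor of $\partial F(x)$ is $\{(Hu)_i\}$ if $x_i>0$. If $x_i=0$, it is an interval with right endpoint $(Hu)_i\le0$. Thus $g(x)=Hu$, and $x^*$ is optimal. The last assumption gives $x-\nabla\Phi(x)\ge0$, so that
\[
x-R(x)=\big(x-Hu+2\lambda\langle\one,R(x)\rangle\one\big)^+.
\]
As $x-(x-Hu)^+=\min\{x,Hu\}$, we obtain $\|R(x)-\min\{x,Hu\}\|\le2\lambda n\|R(x)\|$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\kappa>1$, $\epsilon>0$, $\rho\in(0,1/\sqrt2]$ and $\rho_*:=\rho_*(\kappa)$.

\noindent(1) If $\rho\le\rho_*$, then Algorithm \ref{alg:as} has no superfluous round on any model with condition number at most $\kappa$. If $\rho<\rho_*$, it performs at most $|S|+|S|/(2\rho_*^2-2\rho^2)$ rounds from any $I^0$.

\noindent(2) If $\rho>\rho_*$, there is a constant $C=C(\rho,\kappa)$ with the following property. For every even $n$, there is a least squares model with $m=n$, condition number at most $\kappa$ and $|S|=1$, on which some admissible choice of the iterates from $I^0=S$ gives at least $n/2-C$ rounds.
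\end{theorem}
\begin{proof}
(1) If the loop is entered at $x^t$, Proposition \ref{prop:angle} with $E=I^t\cup S$ gives
\[
\|g(x^t)_{S\setminus I^t}\|^2>(\rho_*^2-\rho^2)\epsilon^2\ge0.
\]
Hence $S\not\subseteq I^t$. If no element of $S$ is added, the left-hand side is at most $|S|\vartheta_t^2$, so $|\bar I^t|<|S|/(2\rho_*^2-2\rho^2)$ when $\rho<\rho_*$. The bound follows because $|\bar I^t|$ decreases in every round.

(2) Choose $k\in(1,\kappa)$ with $\rho_*(k)<\rho$. The matrix
\[
B:=\frac1{k(k+1)}\begin{pmatrix}2k&-\sqrt k\,(k-1)\\-\sqrt k\,(k-1)&k^2+1\end{pmatrix}
\]
has the eigenvalues $1/k$ and $1$, and $B_{11}=\rho_*(k)\|Be_1\|<1$. Thus there is $\alpha>0$ with $\alpha\|Be_1\|>1$ and $\alpha B_{11}<\rho$. Label the features by $(t,1),(t,2)$ for $0\le t<n/2$. Let $H$ be ${\rm Diag}(B,\dots,B)$ with the additional symmetric entries $-\eta$ between $(t,1)$ and $(t+1,1)$. This perturbation has norm at most $2\eta$. We can therefore fix $\eta\in(0,|B_{12}|)$, independently of $n$, such that $H$ has condition number less than $\kappa$ and $\alpha^2(B_{11}^2+\eta^2)\le\rho^2$.

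Apply Proposition \ref{prop:embed} with $o=(0,1)$, and let
\[
x^t:=x^*+\alpha\epsilon\,e_{(t,1)},\qquad I^t:=\{(s,1)\mid s\le t\}\cup\{(s,2)\mid s<t\}.
\]
Then $x^t$ is admissible for $I^t$. Since $B_{11}<1$, we have $\min\{x^t,g(x^t)\}=g(x^t)$. Hence $\|R(x^t)\|>\epsilon$ if $\lambda$ is small and $\xi$ is large. The violators outside $I^t$ are $(t,2)$ and $(t+1,1)$, and both violations are at least $\alpha\eta\epsilon$. Exactly these two features are added as long as $|\bar I^t|>\max\{1,1/(2\alpha^2\eta^2)\}$.
\end{proof}

\begin{remark}
The ratio $\rho=1/\sqrt2$ of \cite{lin} satisfies $\rho\le\rho_*(\kappa)$ if and only if $\kappa\le3+2\sqrt2$. For each fixed smaller condition number, its bound of $n$ rounds improves to $O(|S|)$. For each larger one, the order $n$ is attained with $|S|=1$.
\end{remark}

\section{Superfluous rounds with warm-started solvers}\label{sec:warm}

The errors in Theorem \ref{thm:threshold}(2) are chosen by an adversary. In this section, we study those left by a descent solver or by the PPA.

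\subsection{Lower bounds}

Our example is a chain of features, as in the tridiagonal examples of \cite[Section 2.1]{nesterov}, coupled to one slowly converging feature. The error in that feature creates a small violation all along the chain, just below the threshold $\vartheta_t$. Solving a reduced problem collects these small violations into a large one at the next feature.

Let $N\ge1$ and $\sigma\ge1600/\rho^2$, and put
\[
\theta:=\frac1{4\sqrt N},\quad z:=1-\theta,\quad \chi:=\frac\theta{\sqrt\sigma},\quad c_1:=\frac\theta z,\quad c_i:=\frac{\theta^2}z\ \ (2\le i\le N).
\]
Note that $\theta^2\le c_i\le1/3$ and $\sum_ic_i<1$. For $u=(u_0,y_1,\dots,y_N)$, write $U:=\chi u_0$ and $y_{N+1}:=0$. Define the symmetric matrix $H$ by
\begin{align}
\langle u,Hu\rangle=\sum_{i=1}^N(y_i-y_{i+1})^2+\sum_{i=1}^Nc_i(y_i-U)^2+U^2.\label{eq:H}
\end{align}
Its off-diagonal entries are nonpositive, and $\lambda_{\max}(H)<5$. Moreover,
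\[
\|u\|^2\le(\sigma/\theta^2+2N)U^2+2\sum_i(y_i-U)^2\le32N\sigma\langle u,Hu\rangle.
\]
Thus the condition number of $H$ is less than $160N\sigma$. Let $I^t:=\{0,\dots,t\}$ and $u^0:=e_0/\chi$. The following proposition, proved in the appendix, describes one proximal step on each of these sets.

\begin{proposition}\label{prop:wave}
Assume also that $\sigma\ge1600\sqrt N$, and let $\tau_1,\dots,\tau_N\in[0,1]$. For $t\ge1$, let $u^t$ be the vector supported in $I^t$ with
\begin{align}
\Big(Hu^t+\frac1\sigma({\rm Id}+\tau_tH)(u^t-u^{t-1})\Big)_{I^t}=0.\label{eq:step}
\end{align}
Then for $0\le t<N$, the vector $u^t$ is positive on $I^t$, and
\begin{align}
\|(Hu^t)_{I^t}\|<\frac{\rho\theta}2,\qquad (Hu^t)_{t+1}<-\frac{3\theta}4,\qquad |(Hu^t)_i|<\frac{\theta}{2\sqrt{2N}}\quad(i>t+1).\label{eq:wave}
\end{align}
\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$, $\epsilon>0$ and $\rho\in(0,1/\sqrt2]$. In each case below, if $N\ge1$, there is a least squares model with $m=n=N+1$, condition number at most $\kappa$ and $|S|=1$, on which Algorithm \ref{alg:as} performs $N$ rounds from $I^0=S$ and some admissible $x^0$.

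\noindent(1) $N=\lfloor2^{-18}\rho^2\kappa\rfloor$, and the inner solver is a suitable descent solver.

\noindent(2) $N=\lfloor2^{-18}\min\{\rho^2\kappa,\kappa^{2/3}\}\rfloor$, and the inner solver is the PPA with any prescribed sequence $\{\sigma_k\}$. On each working set $I$, it may use any $\tau\in[0,1/\|A_I\|^2]$, where $A_I$ consists of the columns indexed by $I$.
\end{theorem}
\begin{proof}
We apply Proposition \ref{prop:embed} to \eqref{eq:H} with $o=0$, taking first $\lambda$ small and then $\xi$ large. Suppose that $\epsilon=\theta/2$ and that $u^t\ge0$ is supported in $I^t$ and satisfies \eqref{eq:wave}. Then $x^t:=x^*+u^t$ is admissible for $I^t$, $\|R(x^t)\|\ge|(Hu^t)_{t+1}|/(1+2\lambda n)>\epsilon$, and $J^{t+1}=\{t+1\}$. Other values of $\epsilon$ are obtained by scaling the vectors $u^t$.

(1) Take $\sigma=1600/\rho^2$, so that $160N\sigma\le\kappa$. Let $u^t$ have $U=1$ and $y_i=1-z^{t+1-i}$ for $i\le t$. The identity \eqref{eq:green} in the appendix shows that $(Hu^t)_i=0$ for $1\le i\le t$. Also $|(Hu^t)_0|\le2\chi$, $(Hu^t)_{t+1}=-\theta/z$, and $|(Hu^t)_i|=\theta^2/z\le\theta/(3\sqrt N)$ for $i>t+1$. Thus \eqref{eq:wave} holds. The point $x^t$ minimizes $F$ over the coordinates $1,\dots,t$, with the other coordinates as in $x^{t-1}$. Hence the descent condition is satisfied.

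(2) Take $\sigma=1600\max\{\sqrt N,\rho^{-2}\}$, so that again $160N\sigma\le\kappa$. Suppose first that $\sigma_1=\sigma$. Since $H_{11}>1$, for small $\lambda$ every permitted $\tau$ lies in $[0,1]$ when $t\ge1$. Consider \eqref{eq:step} with $\tau_tH$ replaced by $\tau_t(H-2\lambda\one\one^T)$. Its solutions do not depend on $\xi$ and are continuous in $(\lambda,\tau_1,\dots,\tau_N)$. By compactness, the strict inequalities of Proposition \ref{prop:wave} persist for all small $\lambda$, uniformly in the $\tau_t$. As $u^t$ is positive on $I^t$, this equation is the optimality condition of the first step \eqref{eq:ppa} from $x^{t-1}$. That step is admissible, so the PPA returns it.

For a general $\sigma_1$, replace $H$ by $(\sigma/\sigma_1)H$. This leaves the condition number and the family of step equations unchanged.
\end{proof}

\begin{remark}
If $S\subseteq I^0$, then $F(x^0)-F(x^*)\le\delta^2/(2\mu)$. From this point, the accelerated proximal gradient method \cite{composite} on the full model reaches the gap $\epsilon^2/(2L)$ in $O(\sqrt\kappa\ln\kappa)$ iterations. One more proximal gradient step then gives $\|R\|\le\epsilon$. Every round of Algorithm \ref{alg:as} also evaluates a full gradient, and for fixed $\rho$ Theorem \ref{thm:lower}(2) forces $\Omega(\kappa^{2/3})$ rounds.
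\end{remark}

\subsection{Upper bounds}

Next we show that the exponent $2/3$ is the right one. We need a refinement of G\"uler's estimate for the PPA \cite{guler} that also records the change of $Z$.

\begin{proposition}\label{prop:guler}
Let $\tau=0$ and $\sigma_k\equiv\sigma$. Suppose that the PPA obtains $x^t$ from $x^{t-1}$ in $T_t/\sigma$ steps, and put $\beta_t:=\delta^2-\|g(x^t)_{I^t}\|^2\ge0$ and $\zeta_t:=\frac18\|Z(x^t)-Z(x^{t-1})\|^2$. Then
\begin{align}
F(x^{t-1})-F(x^t)\ge\frac{\|x^t-x^{t-1}\|^2}{2T_t}+\frac{T_t\delta^2-\sigma\beta_t}2+\zeta_t.\label{eq:round}
\end{align}
\end{proposition}
\begin{proof}
Consider proximal iterates $x_0,x_1,\dots$ on a fixed set $I$. The vector $r_k:=(x_{k-1}-x_k)/\sigma$ agrees on $I$ with a subgradient of $F$ at $x_k$. Let $s_k:=k\sigma$, $z_k:=Z(x_k)-Z(x_0)$ and
\[
E_k:=s_k\big(F(x_k)-F(x_0)\big)+\tfrac12\|x_k-x_0\|^2+\tfrac12s_k^2\|r_k\|^2.
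\]
By \eqref{eq:bregman}, we have $F(x_k)-F(x_0)\le\langle r_k,x_k-x_0\rangle-\frac12\|z_k\|^2$ and $F(x_k)-F(x_{k-1})\le-\sigma\|r_k\|^2$. For $k\ge2$, we also have $\sigma\langle r_{k-1}-r_k,r_k\rangle\ge\|z_k-z_{k-1}\|^2$. Consequently,
\[
E_k-E_{k-1}\le-\frac\sigma2\|z_k\|^2-\frac{s_{k-1}^2}2\big(\|r_{k-1}\|^2-\|r_k\|^2\big)\le-\frac\sigma2\|z_k\|^2-\frac{s_{k-1}^2}\sigma\|z_k-z_{k-1}\|^2,
\]
where the terms with $s_0=0$ vanish. On the other hand,
\[
s_k\|z_k\|^2-s_{k-1}\|z_{k-1}\|^2\le\sigma\|z_k\|^2+2s_{k-1}\|z_k\|\|z_k-z_{k-1}\|\le2\sigma\|z_k\|^2+\frac{s_{k-1}^2}\sigma\|z_k-z_{k-1}\|^2.
\]
Hence $E_k+\frac14s_k\|z_k\|^2\le0$, that is,
\[
F(x_0)-F(x_k)\ge\frac{\|x_k-x_0\|^2}{2s_k}+\frac{s_k}2\|r_k\|^2+\frac14\|z_k\|^2.
\]
Apply this once to the last step of the round, for which $\|r_k\|^2\ge\delta^2-\beta_t$. Apply it again to the block of all earlier steps, if there are any. That block ends at an inadmissible point, so $\|r_k\|>\delta$ there. Adding the two inequalities and using the Cauchy-Schwarz inequality gives \eqref{eq:round}.
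\end{proof}

The proof below maintains an average of affine minorants of $F$, as in the estimate sequences of \cite[Section 2.2]{nesterov}. It exploits the orthogonality of the violations added in different rounds, much as the analysis of conjugate gradients in \cite{nemirovski} exploits the orthogonality of gradients. The averaging weights are adapted to the lengths of the rounds.

\begin{theorem}\label{thm:upper}
Consider any model \eqref{eq:model} with condition number $\kappa$. Let $\gamma=\frac12-\rho^2>0$ and ${\cal L}:=1+\ln(n\kappa/\gamma)$, and let $N$ be the number of superfluous rounds of Algorithm \ref{alg:as}.

\noindent(1) For a descent solver, $N\le\rho^2\kappa/\gamma$.

\noindent(2) For the PPA with $\tau=0$ and any constant step size $\sigma>0$,
\[
N\le\frac{70{\cal L}}\gamma\Big(1+\min\{\rho^2\kappa,\kappa^{2/3}\}\Big).
\]
\end{theorem}
\begin{proof}
The working sets increase, so after renumbering we may assume that $S\subseteq I^0$. Strong convexity gives $F(x^0)-F(x^*)\le\delta^2/(2\mu)$, and (1) follows from \eqref{eq:v}.

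For (2), assume that $N\ge2$. Below, $t$ runs over $1,\dots,N-1$, and $T:=\sum_tT_t$.

\emph{Step 1: basic estimates.} Put $\ell_t:=|J^{t+1}|\vartheta_t^2$. Comparison with the harmonic series gives $\sum_t\ell_t\le\epsilon^2{\cal L}/2$. A feature in $J^{t+1}$ was passed over in all earlier rounds, so
\begin{align}
|g_i(x^s)|\le\vartheta_s\le\vartheta_t,\qquad\forall\,i\in J^{t+1},\ s<t.\label{eq:passed}
\end{align}
Together with \eqref{eq:nu}, this yields $v_t\le\sqrt{8L\zeta_t}+\sqrt{\ell_t}$, and thus
\begin{align}
\gamma\epsilon^2<v_t^2\le16L\zeta_t+2\ell_t.\label{eq:zeta}
\end{align}
By \eqref{eq:round}, $\sum_t\zeta_t\le\delta^2/(2\mu)$. Hence $N-1\le(8\rho^2\kappa+{\cal L})/\gamma$, and it remains to prove that $N-1\le68{\cal L}\kappa^{2/3}/\gamma$.

From \eqref{eq:bregman} and \eqref{eq:nu} at $x^*$, we get $F(x^s)-F(x^*)\ge v_s^2/(2L)$ for $0\le s<N$. In particular, $v_0^2\le\kappa\delta^2$. Since $x^*$ is feasible for every reduced problem, each proximal step satisfies
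\[
F(x_{k-1})-F(x_k)\ge\sigma\|r_k\|^2\ge2\sigma\mu\big(F(x_k)-F(x^*)\big).
\]
Therefore $(1+2\sigma\mu)^{T/\sigma}\le\kappa/\gamma$. If $\sigma\mu\ge1$, then $N-1\le T/\sigma\le{\cal L}$ and we are done. Otherwise $\ln(1+2\sigma\mu)\ge\sigma\mu$, which gives $LT\le\kappa{\cal L}$. Set
\[
K:=\kappa^{1/3},\qquad h:=K^2/(64L).
\]
If $\sigma>h/K$, then $N-1\le T/\sigma\le64{\cal L}\kappa^{2/3}$. We may thus assume that $\sigma/h\le1/K$.

\emph{Step 2: a potential function.} Let $\omega_0:=1/\kappa$, and define $\eta_t$ and $\omega_t$ by
\begin{align}
\frac1{1-\eta_t}:=\min\Big\{1+\frac1K,\ \frac{1+T_t/h}{\omega_{t-1}}\Big\},\qquad\omega_t:=\frac{\omega_{t-1}}{(1-\eta_t)(1+T_t/h)}.\label{eq:weights}
\end{align}
Then $0<\omega_t\le1$, $\eta_t\le1/(K+1)\le1/2$ and $\eta_t\ge(1-\eta_t)\sigma/h$. Define the affine minorants
\[
M_0:=F(x^0)+\langle g(x^0),\cdot-x^0\rangle,\qquad M_t:=(1-\eta_t)M_{t-1}+\eta_t\big(F(x^t)+\langle g(x^t),\cdot-x^t\rangle\big).
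\]
For $0\le s<N$, put
\[
D_s:=F(x^s)-M_s(x^s)\ge0,\qquad\Gamma_s:=\|(\nabla M_s)_{I^{s+1}}\|^2-\delta^2,\qquad\Theta_s:=\frac{2D_s}h+\Gamma_s.
\]
Note that $\Theta_s\ge\Gamma_s\ge-\delta^2$ and $\Theta_0\le v_0^2\le\kappa\delta^2$.

Since $x^t-x^{t-1}$ is supported in $I^t$,
\[
M_{t-1}(x^{t-1})-M_{t-1}(x^t)\le\frac{T_t}2(\Gamma_{t-1}+\delta^2)+\frac{\|x^t-x^{t-1}\|^2}{2T_t}.
\]
As $D_t=(1-\eta_t)(F(x^t)-M_{t-1}(x^t))$, inequality \eqref{eq:round} gives
\[
D_t\le(1-\eta_t)\Big(D_{t-1}+\frac{T_t}2\Gamma_{t-1}+\frac{\sigma\beta_t}2-\zeta_t\Big).
\]
Using convexity of the squared norm on $I^t$ and \eqref{eq:passed} on $J^{t+1}$, we also have
\[
\Gamma_t\le(1-\eta_t)\Gamma_{t-1}-\eta_t\beta_t+\big(\eta_tv_t+\sqrt{\ell_t}\big)^2.
\]
In the resulting bound on $\Theta_t$, the coefficient of $\beta_t$ is $(1-\eta_t)\sigma/h-\eta_t\le0$. Hence
\[
\Theta_t\le(1-\eta_t)\Big(1+\frac{T_t}h\Big)\Theta_{t-1}-\frac{\zeta_t}h+\frac{2v_t^2}{K^2}+2\ell_t.
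\]
By \eqref{eq:zeta}, $\zeta_t/h\ge4(v_t^2-2\ell_t)/K^2$. Multiplying by $\omega_t$, we arrive at
\[
\omega_t\Theta_t\le\omega_{t-1}\Theta_{t-1}-\frac{2\gamma\epsilon^2}{K^2}\,\omega_t+10\ell_t.
\]

\emph{Step 3: counting the rounds.} Summing the last inequality gives
\[
\frac{2\gamma\epsilon^2}{K^2}\sum_t\omega_t\le2\delta^2+5\epsilon^2{\cal L}\le6\epsilon^2{\cal L}.
\]
So at most $3K^2{\cal L}/\gamma$ indices have $\omega_t=1$, and for these $\ln(\omega_t/\omega_{t-1})\ge0$. For every other index, the minimum in \eqref{eq:weights} equals $1+1/K$, so $\ln(\omega_t/\omega_{t-1})\ge1/(2K)-T_t/h$. All these logarithms sum to at most $\ln\kappa$. The number of the other indices is therefore at most
\[
2K\Big(\frac Th+\ln\kappa\Big)\le\frac{128\kappa{\cal L}}K+2K{\cal L}\le130K^2{\cal L}.
\]
Since $\gamma\le1/2$, we conclude that $N-1\le68{\cal L}\kappa^{2/3}/\gamma$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

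We have shown that the inexactness permitted by the AS strategy preserves termination but can destroy the round bound of exact solves. For a strongly convex loss, the largest inner tolerance that excludes superfluous rounds is $2\sqrt\kappa\,\epsilon/(\kappa+1)$, whenever this is below the original tolerance $\epsilon/\sqrt2$. With a fixed tolerance ratio, the proximal point iteration behind PPDNA can spend order $\kappa^{2/3}$ rounds after the support has been found. This lower bound covers the ratio, the preconditioner and the increasing step sizes of \cite{lin}. The nearly matching upper bound needs $\rho<1/\sqrt2$, a constant step size and $\tau=0$. We leave open whether the remaining parameter choices can be still slower.

\appendix
\section*{Appendix}
\section{Proof of Proposition \ref{prop:wave}}

Let $K_t$ and $H_t$ be the principal submatrices of $H$ on $\{1,\dots,t\}$ and $I^t$, respectively. Vectors are restricted or padded with zeros as needed. We use the standard fact that a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is positive if the matrix is irreducible. Note that $\theta\le1/4$ and $\sigma\theta\ge400$.

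The matrix $K_t$ is tridiagonal with off-diagonal entries $-1$. Its first diagonal entry is $1/z$, and the others are $z+1/z$. Let $\bar z:=1-\theta/2$, and put $\varphi^t_i:=z^{t+1-i}$ and $\psi^t_i:=\bar z^{\,t-i}$ for $1\le i\le t$. Row by row, we find
\begin{align}
K_t\one=c+e_t,\qquad K_t\varphi^t=e_t,\qquad K_t\psi^t\ge\tfrac12\theta^2\psi^t+e_t.\label{eq:green}
\end{align}
For the inequality, the ratio $(K_t\psi^t)_i/\psi^t_i$ equals $1/z-1/\bar z$ if $i=1<t$, equals $\theta^2/z-\theta^2/(4\bar z)$ if $1<i<t$, and is at least $1+\theta^2$ if $i=t$. The two identities imply $\langle\varphi^t,c\rangle=\theta$.

\paragraph{The slow coordinate.} Put $\hat d^t:=(u^t-u^{t-1})/\sigma$, $\tilde u^t:=u^t+\tau_t\hat d^t$ and $\hat\sigma_t:=\sigma+\tau_t$. Then \eqref{eq:step} reads $\hat d^t=-H_t\tilde u^t$, and so $\tilde u^t=({\rm Id}+\hat\sigma_tH_t)^{-1}u^{t-1}$. The vector $u^\circ:=(1/\chi,1,\dots,1)$ satisfies $H_tu^\circ\ge0$, and $u^t$ is a convex combination of $u^{t-1}$ and $\tilde u^t$ with positive weight on the latter. By induction, $0<u^t,\tilde u^t\le u^\circ$ on $I^t$.

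Write $(U_t,y^t)$ and $(\tilde U_t,\tilde y^t)$ for the variables in \eqref{eq:H} at $u^t$ and $\tilde u^t$, with $\tilde U_0:=1$. All of them lie in $[0,1]$. Since $(Hu)_0=\chi\big(U+\sum_ic_i(U-y_i)\big)$, we obtain $|\hat d^t_0|\le2\chi$. As $2\sigma\chi^2N=1/8$, it follows that
\begin{align}
U_t\ge7/8,\qquad\tilde U_t\ge0.87,\qquad|\tilde U_t-\tilde U_{t-1}|\le(2\sigma+4)\chi^2.\label{eq:slow}
\end{align}

\paragraph{The chain.} Let $d^t$ be $\hat d^t$ without its coordinate $0$, and set $d^0:=0$ and $\tau_0:=0$. Then $d^t+K_t\tilde y^t=\tilde U_tc$. Pairing this equation with $\varphi^t$ gives
\begin{align}
\tilde y^t_t=\theta\tilde U_t-\langle\varphi^t,d^t\rangle.\label{eq:front}
\end{align}
Subtracting the equations for $t$ and $t-1$ gives
\begin{align}
({\rm Id}+\hat\sigma_tK_t)d^t=({\rm Id}+\tau_{t-1}K_t)d^{t-1}+f_te_t+(\tilde U_t-\tilde U_{t-1})c,\label{eq:rec}
\end{align}
where $f_1:=c_1$ and $f_t:=c_t\tilde U_{t-1}+\tilde y^{t-1}_{t-1}=c_1\tilde U_{t-1}-\langle\varphi^{t-1},d^{t-1}\rangle$ for $t\ge2$. We claim that
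\begin{align}
|d^t|\le\frac{4\theta}\sigma\,\psi^t+3\chi^2\one.\label{eq:claim}
\end{align}
This bound implies $\|d^t\|_\infty\le5\theta/\sigma$ and $|\langle\varphi^t,d^t\rangle|\le5/\sigma\le\theta/80$. In an induction on $t$, we may therefore use $|f_t|\le2\theta$ and $|d^{t-1}|\le4\theta\psi^t/(\sigma\bar z)+3\chi^2\one$.

Let $P:=({\rm Id}+\hat\sigma_tK_t)^{-1}$ and $\beta:=1-\tau_{t-1}/\hat\sigma_t\in[\frac12,1]$. Then $P({\rm Id}+\tau_{t-1}K_t)=(1-\beta){\rm Id}+\beta P$. By \eqref{eq:slow} and \eqref{eq:rec},
\[
|d^t|\le(1-\beta)|d^{t-1}|+P\big(\beta|d^{t-1}|+2\theta e_t+(2\sigma+4)\chi^2c\big).
\]
From \eqref{eq:green} and $\hat\sigma_t\theta\ge4$, we have
\[
P(\one+\hat\sigma_tc)\le\one,\qquad P\big((1+2\theta)\psi^t+\hat\sigma_te_t\big)\le\psi^t.
\]
Since $\beta\hat\sigma_t\ge\sigma-1$, we also have $2\sigma+4\le3\beta\hat\sigma_t$ and $2\theta\le4\theta\beta\hat\sigma_t/(\sigma\bar z(1+2\theta))$. Therefore
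\[
|d^t|\le\frac{4\theta}{\sigma\bar z}\Big(1-\beta+\frac\beta{1+2\theta}\Big)\psi^t+3\chi^2\one.
\]
The factor in parentheses is at most $1-\theta/(1+2\theta)\le\bar z$, which proves \eqref{eq:claim}.

\paragraph{The three inequalities.} Let $1\le t<N$. From \eqref{eq:claim} and $\|\psi^t\|^2\le2/\theta$,
\[
\|\hat d^t\|\le2\chi+\frac{4\sqrt{2\theta}}\sigma+3\chi^2\sqrt N\le3\chi.
\]
Hence $\|(Hu^t)_{I^t}\|=\|({\rm Id}+\tau_tH_t)\hat d^t\|\le18\chi\le0.45\rho\theta$. Next, \eqref{eq:slow} and \eqref{eq:front} give
\[
-(Hu^t)_{t+1}=y^t_t+c_{t+1}U_t\ge\tilde y^t_t-|d^t_t|\ge0.87\theta-\frac\theta{80}-\frac{5\theta}\sigma>\frac{3\theta}4.
\]
Finally, $|(Hu^t)_i|=c_iU_t\le\theta/(3\sqrt N)<\theta/(2\sqrt{2N})$ for $i>t+1$. For $t=0$, the last estimate is unchanged, while $|(Hu^0)_0|\le2\chi$ and $(Hu^0)_1=-\theta/z$. This establishes \eqref{eq:wave}.\qed

\end{document}
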